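\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{alem}[thm]{Lemma}
\newtheorem{aprop}[thm]{Proposition}
\newtheorem{arem}[thm]{Remark}
\newenvironment{adem}[1][]%
   {\par\noindent{\bf Proof #1. }}%
   {\hfill\mbox{\rule{2 true mm}{3 true mm}}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A short proof of the Alfonsi--Jourdain result on optimal transport
with a common copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two probability measures on $\R^n$ with a common copula $C$ can be coupled by
applying their marginal quantile functions to one random vector with law $dC$.
Alfonsi and Jourdain proved that this coupling is optimal for the cost
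$\|x-y\|_q^p$ when $p=q$, and that it may fail to be so when $p\neq q$, provided
that $C$ is not a certain Fr\'echet--Hoeffding bound. We give a short proof in
which the second statement comes down to a computation with two Bernoulli
variables. The same construction works in every dimension $n\ge2$ and for every
copula, so the restriction on $C$ disappears.
\end{abstract}

\noindent{\bf Keywords:} Optimal transport, Copula, Wasserstein distance,
Quantile coupling.

\noindent{\bf AMS Classification (2020):} 60E05, 60E15, 49Q22.

\section{Optimality of the quantile coupling under a common copula}

Let $p,q\in[1,+\infty)$ and $\|x\|_q=(\sum_{i=1}^n|x_i|^q)^{1/q}$ for
$x\in\R^n$. The Wasserstein distance between two probability measures $\mu$ and
$\rho$ on $\R^n$ is
$$\W_{p,q}(\mu,\rho)=\inf\left\{\E[\|X-Y\|_q^p]^{1/p}\ :\
X\sim\mu,\ Y\sim\rho\right\}\in[0,+\infty].$$
A joint law of $(X,Y)$ with $X\sim\mu$ and $Y\sim\rho$ is called a coupling, and
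it is optimal if it achieves the infimum.

On the real line the problem has a classical solution. Write
$F_\mu(x)=\mu((-\infty,x])$ and $F_\mu^{-1}(u)=\inf\{x:F_\mu(x)\ge u\}$ for
$u\in(0,1)$, so that
\begin{equation}\label{galois}
F_\mu^{-1}(u)\le x\iff u\le F_\mu(x).
\end{equation}
All real random variables $X\sim\mu$ and $Y\sim\rho$ satisfy
\begin{equation}\label{dim1}
\E[|X-Y|^p]\ge\int_0^1|F_\mu^{-1}(u)-F_\rho^{-1}(u)|^p\,du,
\end{equation}
see Dall'Aglio~\cite{dall} or Theorem 3.1.2 in Rachev and
R\"uschendorf~\cite{raru}. The usual proof is recalled in Remark~\ref{rk_dim1}.

In dimension $n$, a copula $C$ is the distribution function of a random vector
$U=(U_1,\dots,U_n)$ whose coordinates are uniform on $(0,1)$. The law of $U$ is
written $dC$. A probability measure $\mu$ on $\R^n$ with marginals
$\mu_1,\dots,\mu_n$ admits $C$ as a copula if
$$\forall x\in\R^n,\quad\mu\Big(\prod_{i=1}^n(-\infty,x_i]\Big)
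=C(F_{\mu_1}(x_1),\dots,F_{\mu_n}(x_n)).$$
By~\eqref{galois}, this says exactly that
$Q_\mu(U):=(F_{\mu_1}^{-1}(U_1),\dots,F_{\mu_n}^{-1}(U_n))$ has law $\mu$.
By Sklar's theorem, every $\mu$ admits a copula, which is unique when the
marginals have no atoms (see Nelsen~\cite{nelsen}, Section 2.10).

When $\mu$ and $\rho$ both admit $C$, the law $\mu\diamond\rho$ of
$(Q_\mu(U),Q_\rho(U))$ is thus a coupling. Alfonsi and Jourdain~\cite{aljo}
asked whether it is optimal, as it is for $n=1$. The following statement contains
their answer, Proposition 1.1 in~\cite{aljo}.

\begin{aprop}\label{mr}
Let $n\ge2$ and let $C$ be any $n$-dimensional copula.
\begin{itemize}
\item If $p=q$, then $\mu\diamond\rho$ is optimal for all probability measures
$\mu$ and $\rho$ on $\R^n$ admitting the copula $C$, and
\begin{align*}
\W_{p,p}^p(\mu,\rho)
&=\int_{[0,1]^n}\sum_{i=1}^n|F_{\mu_i}^{-1}(u_i)-F_{\rho_i}^{-1}(u_i)|^p
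\,dC(u_1,\dots,u_n)\\
&=\int_0^1\sum_{i=1}^n|F_{\mu_i}^{-1}(u)-F_{\rho_i}^{-1}(u)|^p\,du.
\end{align*}
\item If $p\neq q$, then there are compactly supported probability measures
$\mu$ and $\rho$ on $\R^n$, each having $C$ as its unique copula, such that
$$\left(\int_{\R^n\times\R^n}\|x-y\|_q^p\,\mu\diamond\rho(dx,dy)\right)^{1/p}
>\W_{p,q}(\mu,\rho).$$
\end{itemize}
\end{aprop}

In~\cite{aljo}, the second assertion is proved except in two cases, which are
included here: $p<q$ with $C=C_n^+$, and $p>q$ with $n=2$ and $C=C_2^-$. These
copulas are the Fr\'echet--Hoeffding bounds $C_n^+(u)=\min_iu_i$ and
$C_2^-(u)=(u_1+u_2-1)^+$.

\begin{arem}
For $p=q=2$, the first assertion can already be found in Cuesta-Albertos,
R\"uschendorf and Tuero-D\'{\i}az~\cite[Theorem 2.9]{crt} and in Puccetti and
Scarsini~\cite[Lemma 4.4]{pusc}. Benth, Di Nunno and Schroers~\cite{bds} extend
it to infinite dimension. The coordinatewise argument used for it below is not
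new: it is the first proof of Lemma 2.1 in~\cite{aljo}.

For $p\ne q$, Abdellatif, Kuchling, R\"udiger and Ventura~\cite{akrv} bound
$\W_{p,q}$ in terms of $\W_{p,p}$, but the only proof of the second assertion
that we know is the one in~\cite{aljo}. We borrow from it the idea of placing
$\mu$ and $\rho$ near two different coordinate axes, with a small perturbation
that fixes the copula. That proof then applies the rearrangement theorem for
costs satisfying the Monge condition, in a strict form, to
$(u_1^q+u_2^q)^{p/q}$. It builds a better coupling by disintegration, first for
$n=2$ and then for $n\ge3$, and it ends with a study of the bivariate marginals
of $C$. We avoid these steps by two changes. Putting only two points on each
axis makes the costs explicit. Averaging over two translates of $\rho$ then
removes $C$ from the computation.
\end{arem}

\section{Proof of Proposition \ref{mr}}

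Throughout, $U$ has law $dC$. Suppose first that $p=q$. For any $X\sim\mu$ and
$Y\sim\rho$, applying~\eqref{dim1} to each coordinate gives
$$\E[\|X-Y\|_p^p]\ge\sum_{i=1}^n\int_0^1
|F_{\mu_i}^{-1}(u)-F_{\rho_i}^{-1}(u)|^p\,du=\E[\|Q_\mu(U)-Q_\rho(U)\|_p^p],$$
where the equality holds because each $U_i$ is uniform. This is the first
assertion.

For the second one, we recognize the coupling $\mu\diamond\rho$ by means of a
standard fact.

\begin{alem}\label{lemq}
Let $f_1,\dots,f_n:(0,1)\to\R$ be strictly increasing and left-continuous, and
let $\mu$ be the law of $(f_1(U_1),\dots,f_n(U_n))$. Then $F_{\mu_i}^{-1}=f_i$
for all $i$, and $C$ is the unique copula of $\mu$.
\end{alem}
\begin{adem}[of Lemma \ref{lemq}]
We have $F_{\mu_i}(f_i(u))=\P(U_i\le u)=u$ for all $u\in(0,1)$.
By~\eqref{galois}, $f_i(v)<F_{\mu_i}^{-1}(u)\le f_i(u)$ for $0<v<u$, and letting
$v\uparrow u$ gives $F_{\mu_i}^{-1}=f_i$. Hence $Q_\mu(U)\sim\mu$, i.e. $C$ is a
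copula of $\mu$. It is the only one since $f_i$ is injective, so that $\mu_i$
has no atom.
\end{adem}

Suppose now that $p\ne q$, and set $r=p/q$ and $\kappa=2^{r-1}\neq1$. The
variables $A=\ind{U_1>1/2}$ and $B=\ind{U_2>1/2}$ are Bernoulli with parameter
$1/2$. Let $e_1,e_2$ be the first two vectors of the canonical basis of $\R^n$.
For $\varepsilon>0$ and $k\in\{0,1\}$, define
$$X=\varepsilon U+Ae_1,\qquad Y^k=\varepsilon U+(B-k)e_2,$$
and call $\mu$ and $\rho^k$ the laws of these bounded vectors. The $i$-th
coordinate of each of them is a strictly increasing left-continuous function of
$U_i$. By Lemma~\ref{lemq}, $C$ is the unique copula of $\mu$ and of $\rho^k$,
and $(X,Y^k)$ has law $\mu\diamond\rho^k$.

We first compute the cost of this coupling. The term $\varepsilon U$ cancels, so
$\|X-Y^k\|_q^p=(A+|B-k|)^r$. Whatever the value of $B$, one of the numbers $|B|$
and $|B-1|$ is $0$ and the other is $1$. Therefore
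$$\E[\|X-Y^0\|_q^p]+\E[\|X-Y^1\|_q^p]=\E[A^r+(A+1)^r]=1+\kappa,$$
and we may fix $k$, not depending on $\varepsilon$, such that
\begin{equation}\label{lower}
\E[\|X-Y^k\|_q^p]\ge\frac{1+\kappa}{2}.
\end{equation}

We next give a cheaper coupling. Since $\E[(A+A)^r]=\kappa$ and
$\E[(A+(1-A))^r]=1$, we may choose $A'\in\{A,1-A\}$ with
$\E[(A+A')^r]=\min(1,\kappa)$. The variable $B'=|A'-k|$ is Bernoulli with
parameter $1/2$, and $|B'-k|=A'$. Take $(V^0,V^1)$ independent of $U$, where
$V^j$ has the law of $U$ given the event $\{B=j\}$, and put $U'=V^{B'}$. The law
of $U'$ is the average of these two conditional laws, namely $dC$, and
$\ind{U_2'>1/2}=B'$ almost surely. Hence $Y'=\varepsilon U'+(B'-k)e_2$ has law
$\rho^k$. Moreover
$$\|X-Y'\|_q\le\|Ae_1-(B'-k)e_2\|_q+\varepsilon\|U-U'\|_q
\le(A+A')^{1/q}+\varepsilon n^{1/q},$$
and Minkowski's inequality gives
\begin{equation}\label{upper}
\W_{p,q}(\mu,\rho^k)\le\min(1,\kappa)^{1/p}+\varepsilon n^{1/q}.
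\end{equation}
As $\kappa\neq1$, we have $\min(1,\kappa)<(1+\kappa)/2$. For $\varepsilon>0$
small enough, \eqref{lower} and~\eqref{upper} thus yield
$\W_{p,q}(\mu,\rho^k)<\E[\|X-Y^k\|_q^p]^{1/p}$. This proves the second assertion
with $\rho=\rho^k$.\hfill\mbox{\rule{2 true mm}{3 true mm}}

\begin{arem}
The two cases left out in~\cite{aljo} are handled by the translate $k=1$. If
$C=C_n^+$ and $p<q$, then $B=A$, and $\mu\diamond\rho^1$ has cost $1>\kappa$. If
$C=C_2^-$ and $p>q$, then $B=1-A$ almost surely, and $\mu\diamond\rho^1$ has
cost $\kappa>1$.
\end{arem}

\begin{arem}\label{rk_dim1}
For completeness, we recall the classical proof of~\eqref{dim1}, which needs no
moment assumption. For $x,y\in\R$,
$$((y-x)^+)^p=\int\ind{x\le s,\ y>t}\,m_p(ds,dt),$$
where $m_p(ds,dt)=p(p-1)(t-s)^{p-2}\ind{s<t}\,ds\,dt$ for $p>1$, and
$m_1(ds,dt)=ds\,\delta_s(dt)$. If $X\sim\mu$ and $Y\sim\rho$, then
$\P(X\le s,Y>t)\ge(F_\mu(s)-F_\rho(t))^+$. By~\eqref{galois}, equality holds for
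all $s,t$ when $(X,Y)=(F_\mu^{-1}(U_1),F_\rho^{-1}(U_1))$. By Tonelli's theorem,
this pair minimizes $\E[((Y-X)^+)^p]$. By symmetry it also minimizes
$\E[((X-Y)^+)^p]$, and adding the two gives~\eqref{dim1}.
\end{arem}

\end{document}
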